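# Functional limit laws for nearest-neighbor quantile processes under general distributions; with applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** We prove a functional law of the logarithm for the probability contents of nearest-neighbor balls, simultaneously over all centers in $\mathbb R^d$ and uniformly over the bandwidth $h$. The sampling distribution is only required to give no mass to spheres and hyperplanes. The usual factor $\log(1/h)$ must be replaced by $\log D(1/h)$, where $D(m)$ is the expected number of simplices in the Delaunay triangulation of $m$ observations. With this norming the limit is the Strassen set for every such distribution, on a set of bandwidths of logarithmic density one. The law with the usual norming holds, up to a constant, if and only if $\log D(m)/\log m$ converges. The constant is always one in the plane, but can be $\lceil d/2\rceil^{1/2}$ for a bounded smooth density. Directional quantiles obey the same law, with facets of the convex hull in place of Delaunay simplices. We deduce exact strong laws for multivariate $k$-spacings, down to $k=1$, and for nearest-neighbor density and regression estimators.

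## Contents

1. Introduction
2. The Poisson Case
3. Some Applications
4. Proofs
5. Appendix

# 1. Introduction

## *1.1. Motivations*

On the real line, the local oscillations of empirical and quantile processes are known exactly (see Stute (24), Mason (16), Deheuvels and Mason (9)). Viallon (26) made the functional law for quantile increments uniform in the bandwidth, and applied it to $k$-spacings and nearest-neighbor density estimators. This theory rests on the quantile transformation, which reduces every continuous law to the uniform one.

In $\mathbb R^d$ there is no such reduction. Exact constants have been obtained for regular densities on regular domains: see Mason (17) and Varron (25) for functional laws, and Janson (14), Deheuvels, Einmahl, Mason and Ruymgaart (8) and Penrose (21) for spacings. Györfi, Henze and Walk (12) treat the different problem of balls centered at the observations. For general distributions one has bounds of Vapnik–Červonenkis type, whose constants need not be sharp for the distribution at hand (see Alexander (1), Chaudhuri and Dasgupta (6), Kupavskii and Zhivotovskiy (15), Bárány et al. (3)).

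Our aim is to find the exact law for each distribution. The difficulty lies in the lower bound. The classical method uses essentially disjoint sets of mass $h$. There are at most about $1/h$ of these, which turns out to be too few when $d\ge3$.

Counting overlapping sets does not give the answer for a general class either. Consider the unions $A\cup A'$, where $A$ and $A'$ range over two families of $h^{-a}$ and $h^{-b}$ sets, all disjoint and of mass $h/2$. The constant in the law of the logarithm is then $(\sqrt a+\sqrt b)/\sqrt2$. Unless $a=b$, this is less than the value $\sqrt{a+b}$ given by counting. We show that, for a topological reason, balls and half-spaces suffer no such loss at almost all scales, whatever the distribution.

## *1.2. Notation and main Results*

Let $X_1,X_2,\dots$ be iid with law $P$ on $\mathbb R^d$, defined on a complete probability space. We assume only that

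(F) $P$ gives mass zero to every sphere and every hyperplane.

Every law with a density satisfies (F). For $x,y\in\mathbb R^d$, set
$$U_x(y):=P\{z:|z-x|\le|y-x|\}.$$
For each $x$, the variables $U_x(X_i)$ are iid and uniform on $(0,1)$. Let $V_{n,x}(s)$ be the $\lceil ns\rceil$-th smallest of $U_x(X_1),\dots,U_x(X_n)$, with $V_{n,x}(0):=0$. Thus $V_{n,x}(k/n)$ is the mass of the $k$-nearest-neighbor ball of $x$. We study the functions
$$\zeta_n(h,x;s):=n^{1/2}\big(V_{n,x}(hs)-hs\big),\qquad 0\le s\le1 .$$
The bandwidth $h$ varies in a non-random interval $[h_n',h_n'']\subset(0,1)$ such that

(H.1) $nh_n'/\log n\to\infty$;

(H.2) $\log(1/h_n'')/\log\log n\to\infty$.

A *Delaunay simplex* of a finite set is a subset of $d+1$ points whose circumscribed ball contains no other point of the set. Let $D(m)$ be the expected number of Delaunay simplices of $\{X_1,\dots,X_{\lceil m\rceil}\}$, and set
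$$\delta(h):=\frac{\log D(1/h)}{\log(1/h)}.$$
Every observation belongs to a Delaunay simplex, and McMullen's upper bound theorem (18) gives $D(m)=O(m^{\lceil d/2\rceil})$. Hence, as $h\to0$,
$$1-o(1)\le\delta(h)\le\lceil d/2\rceil+o(1).\tag{1.1}$$
We say that $P$ *has exponent* $\delta$ if $\delta(h)\to\delta$.

Let $\|\cdot\|$ be the sup-norm, $\Delta$ the corresponding Hausdorff distance, and $\mathcal F^\varepsilon$ the $\varepsilon$-neighborhood of a set $\mathcal F$ of functions. Set $J(g):=\int_0^1\dot g^2$ if $g$ is absolutely continuous with $g(0)=0$, and $J(g):=\infty$ otherwise. The Strassen set is $\mathbb S:=\{J\le1\}$. A set $\mathcal H\subset(0,1)$ has *logarithmic density one* if $\{x\in[0,T]:e^{-x}\in\mathcal H\}$ has Lebesgue measure $T-o(T)$. We put $\sup\emptyset=0$.

**Theorem 1.1.** *Assume (F) and (H.1-2). There is a non-random set $\mathcal H$ of logarithmic density one such that, almost surely,*
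$$\lim_{n\to\infty}\ \sup_{h\in[h_n',h_n'']\cap\mathcal H}\Delta\left(\Big\{\frac{\zeta_n(h,x;\cdot)}{\sqrt{2h\log D(1/h)}}:x\in\mathbb R^d\Big\},\ \mathbb S\right)=0.\tag{1.2}$$
*If $P$ has an exponent, one may take $\mathcal H=(0,1)$.*

The next theorem says exactly when the usual norming is correct.

**Theorem 1.2.** *Assume (F). Let $h_n=n^{-a}$ with $0<a<1$ and, for either sign, set $\Upsilon_n:=\sup_x\pm\zeta_n(h_n,x;1)/\sqrt{2h_n\log(1/h_n)}$. Almost surely,*
$$\liminf_{n\to\infty}\Upsilon_n=\liminf_{h\to0}\sqrt{\delta(h)},\qquad\limsup_{n\to\infty}\Upsilon_n=\limsup_{h\to0}\sqrt{\delta(h)}.\tag{1.3}$$
*In particular, $\Upsilon_n$ converges almost surely if and only if $P$ has an exponent. For $d\le2$, every $P$ satisfying (F) has exponent $1$. For every $d$, some bounded $C^\infty$ density has exponent $\lceil d/2\rceil$.*

We call the setting above the *ball case*. In the *half-space case*, $d\ge2$ and (F) is required for hyperplanes only. The center $x$ is replaced by a unit vector $u$, with $U_u(y):=P\{z:\langle u,z\rangle\le\langle u,y\rangle\}$. The quantity $D(m)$ becomes the expected number of facets of the convex hull of $\lceil m\rceil$ observations.

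In both cases, let $\mathcal Z_n(h)$ be the set of all functions $\zeta_n(h,\cdot\,;\cdot)/\sqrt{2h\log(1/h)}$ obtained as the center or the direction varies.

**Theorem 1.3.** *In the half-space case, (1.3) remains true. So does Theorem 1.1, with (1.2) written in the form*
$$\lim_{n\to\infty}\ \sup_{h\in[h_n',h_n'']\cap\mathcal H}\Delta\big(\mathcal Z_n(h),\sqrt{\delta(h)}\,\mathbb S\big)=0.\tag{1.4}$$

**Remark 1.1.** (i) No relation between $h_n'$ and $h_n''$, such as condition (H.4) of Viallon (26), is needed.

(ii) Known estimates of $D$ now yield functional laws. For instance, the uniform law on a ball has exponent $1$ in the ball case (Dwyer (10)) and $(d-1)/(d+1)$ in the half-space case (Raynaud (23)).

(iii) The set $\mathcal H$ only serves to remove scales near which $D$ drops abruptly. Theorem 2.2 gives two-sided bounds at every bandwidth.

The proofs are in Section 4. The upper bound combines the random sampling method of Clarkson and Shor (7) with a triangulation argument close to that of Braverman, Kol, Moran and Saxena (5).

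The lower bound is the main contribution. We construct a probability on the centers under which two independent balls seldom overlap much. If none existed, every ball would contain a small "core" common to many balls, and few tuples of cores could occur together. A degree argument shows that these tuples account for all Delaunay simplices of a slightly larger sample than $1/h$, which is a contradiction.

The idea of extracting a core from a measure that is not spread comes from Alweiss, Lovett, Wu and Zhang (2) and Frankston, Kahn, Narayanan and Park (11). The final step is a truncated second moment computation, as in Ingster and Suslina (13) and Mossel, Niles-Weed, Sun and Zadik (19).

# 2. The Poisson Case

We treat both cases together.

- In the ball case, set $p=d+1$, $\phi(y)=(-2y,|y|^2)$ and $\Theta=\{u\in\mathbb R^p:|u|=1,\ u_p\ge0\}$. Identify $x$ with $(x,1)/|(x,1)|$, so that $\mathbb R^d$ becomes the open hemisphere $\Theta^\circ$.
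- In the half-space case, set $p=d$ and $\phi(y)=y$, and let $\Theta=\Theta^\circ$ be the unit sphere.

Write $\partial\Theta=\Theta\setminus\Theta^\circ$ and $f_u=\langle u,\phi\rangle$. For $u\in\Theta$, let $U_u(y)=P\{f_u\le f_u(y)\}$. By (F), this is continuous in $u$. A *cap* is a set $\{f_u\le a\}$ with $u\in\Theta$ and $-\infty\le a\le\infty$. The set $B(u,h):=\{U_u\le h\}$ is a cap of mass $h$, and its indicator is continuous in $u$ for the $L^1(P)$ norm.

A *facet* of a finite set $Y$ is a subset of $p$ points which is the set of minimizers on $Y$ of some $f_u$, $u\in\Theta$. In both cases, $D(m)$ is the expected number of facets of the sample. The ratio $D(m)/\binom mp$ is the probability that $X_1,\dots,X_p$ form a facet, so it is non-increasing in $m$. For integers $m'\ge m>p$, we thus have
$$1\le D(m)\le m^p,\qquad D(m')\le(em'/m)^pD(m).\tag{2.1}$$

For the application to regression, we attach marks to the observations. Let $(X_i,\xi_i)$ be iid with law $Q$, where $\xi_i$ takes values in a bounded interval and $\mathbb E(\xi_i^2\mid X_i)=1$. The unmarked case is $\xi_i\equiv1$. Subsets of $\mathbb R^d$ are identified with the corresponding cylinders.

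Let $\tau_1<\tau_2<\cdots$ be the arrival times of an independent unit-rate Poisson process. The points $(X_i,\xi_i)$ with $\tau_i\le t$ form a Poisson process $\Pi_t$ of intensity $tQ$. Throughout,
$$\ell:=\log(1/h),\qquad\sigma:=\sqrt{2th\ell},\qquad\delta_\eta(h):=\big(\delta(h^{1+\eta})-11p^2\eta\big)_+ .$$

Fix $c_0>0$ and consider pairs $(t,h)$ with $th\ge c_0\log t$. A statement holds *eventually* if it holds whenever $t$ and $\ell/\log\log t$ are large enough. An event is *likely* if its probability is eventually at least $1-h^c$, for some $c>0$ depending only on the fixed parameters.

Fix $M\ge1$ and $0<\eta<1$, and set $H(r)=r\log r-r+1$. Consider functions $r_u\ge0$ of $(y,\xi)$, indexed by $u\in\Theta$, such that

(R.1) $r_u=1$ outside $B(u,h)$, and $u\mapsto r_u$ is continuous in $L^1(Q)$;

(R.2) $|r_u-1|$ and $|\log r_u|\,\mathbb 1_{\{r_u>0\}}$ are at most $M\sqrt{\ell/(th)}$;

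(R.3) $t\int H(r_u)\,dQ\le\delta_\eta(h)\,\ell$ for all $u$.

Let $\mathbb P_u$ be the law of the Poisson process of intensity $t\,r_u\,dQ$, and $\mathbb P_0$ the law of $\Pi_t$. The following theorem says that any such family of local perturbations can be hidden in the noise.

**Theorem 2.1.** *Assume (F). There is a $c>0$ such that, eventually, each family satisfying (R.1-2-3) admits a finitely supported probability $\nu$ on $\Theta^\circ$ with*
$$d_{TV}\Big(\int\mathbb P_u\,d\nu(u),\ \mathbb P_0\Big)\le h^c .$$

To return to samples of fixed size, let $\mathcal G_n(h):=\{G_n(h,u;\cdot):u\in\Theta^\circ\}$, where
$$G_n(h,u;s):=\frac1{\sqrt{2nh\ell}}\sum_{i=1}^n\Big(\xi_i\mathbb 1_{B(u,hs)}(X_i)-\int_{B(u,hs)}\xi\,dQ\Big),\qquad0\le s\le1.$$

**Theorem 2.2.** *Assume (F) and (H.1-2), and fix $\varepsilon>0$ and $0<\eta<1$. Almost surely, for all large $n$ and all $h\in[h_n',h_n'']$,*
$$\mathcal G_n(h)\subset\big(\sqrt{\delta(h)}\,\mathbb S\big)^\varepsilon\qquad\text{and}\qquad\sqrt{\delta_\eta(h)}\,\mathbb S\subset\mathcal G_n(h)^\varepsilon.\tag{2.2}$$
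*The same holds with $\mathcal Z_n(h)$ in place of $\mathcal G_n(h)$.*

# 3. Some Applications

## *3.1. The k-Spacings*

Let $M_n(k):=\sup_{u\in\Theta^\circ}V_{n,u}(k/n)$. This is the supremum of the masses of the balls (or half-spaces) containing fewer than $k$ of $X_1,\dots,X_n$. For $d=1$, it is the maximal uniform $k$-spacing.

**Theorem 3.1.** *In either case, assume (F) and (H.2), and let $P$ have exponent $\delta>0$. Let $\mu_n(k)>k$ solve*
$$\mu-k-k\log(\mu/k)=\delta\log(n/k).$$
*Then, almost surely,*
$$\lim_{n\to\infty}\ \max_{1\le k\le nh_n''}\Big|\frac{nM_n(k)-k}{\mu_n(k)-k}-1\Big|=0.\tag{3.1}$$
*In particular, $nM_n(1)/\log n\to\delta$ almost surely.*

**Remark 3.1.** The last statement gives the sharp threshold $\varepsilon\sim\delta\,n^{-1}\log n$ at which a random sample becomes an $\varepsilon$-net for balls or half-spaces. For half-spaces, compare the general upper bound $(d+2)n^{-1}\log n$ used in (3).

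## *3.2. Laws of the Logarithm for Nearest-Neighbor Estimators*

Let $B_{n,k}(x)$ be the $k$-nearest-neighbor ball of $x$. The nearest-neighbor density estimator, and the local average that it estimates, are
$$\widehat f_{n,k}(x):=\frac{k}{n\operatorname{vol}B_{n,k}(x)},\qquad\bar f_{n,k}(x):=\frac{P(B_{n,k}(x))}{\operatorname{vol}B_{n,k}(x)}.$$

For regression, let $W_i=\varrho(X_i)+\xi_i$, where the $\xi_i$ are as in Section 2 and $\mathbb E(\xi_i\mid X_i)=0$. Let $W_{(j)}(x)$ be the response of the $j$-th nearest neighbor of $x$, with ties broken by index. For $K$ of bounded variation on $[0,1]$, set
$$\widehat\varrho_{n,k}(x):=\frac1k\sum_{j=1}^kK(j/k)\,W_{(j)}(x).$$
Let $\bar\varrho_{n,k}(x)$ be the same sum with $\varrho(X_i)$ in place of $W_i$.

**Theorem 3.2.** *In the ball case, assume (F) and (H.1-2), and let $P$ have exponent $\delta$. Almost surely, for either sign and uniformly over integers $k\in[nh_n',nh_n'']$,*
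$$\sqrt{\frac{k}{2\log(n/k)}}\ \sup_{x\in\mathbb R^d}\pm\Big(\frac{\widehat f_{n,k}(x)}{\bar f_{n,k}(x)}-1\Big)\to\sqrt\delta,\tag{3.2}$$
$$\sqrt{\frac{k}{2\log(n/k)}}\ \sup_{x\in\mathbb R^d}\pm\big(\widehat\varrho_{n,k}(x)-\bar\varrho_{n,k}(x)\big)\to\Big\{\delta\int_0^1K^2\Big\}^{1/2}.\tag{3.3}$$

**Remark 3.2.** These limits give exact certainty bands for $\bar f_{n,k}$ and $\bar\varrho_{n,k}$ on the whole space, valid for any data-driven $k$ in the stated range. Non-asymptotic bounds with unspecified constants are given by Portier (22), for densities bounded above and below.

# 4. Proofs

## *4.1. Two Preliminary Lemmas*

A *bracket of size $\varepsilon$* is a pair $A^-\subset A^+$ with $P(A^+\setminus A^-)\le\varepsilon$. It *holds* the sets lying between $A^-$ and $A^+$.

**Lemma 4.1.** *(i) For $0<\varepsilon\le1/2$, all caps are held by $O(\varepsilon^{-2p})$ brackets of size $\varepsilon$. The constant depends only on $p$.*

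*(ii) For fixed $0<\theta\le1/2$ and $h\to0$, the caps of mass at most $h$ are held by $O(\ell^pD(1/h))$ brackets of size $\theta h$.*

**Proof.** For $w=(u,a)\in\mathbb R^{p+1}$, put $\pi_w=a-f_u$ and $C_w=\{\pi_w\ge0\}$. The caps are the sets $C_w$ with $w\in\mathcal W\setminus\{0\}$, where $\mathcal W=\{u_p\ge0\}$ in the ball case and $\mathcal W=\mathbb R^{p+1}$ otherwise. By (F), $P(\pi_w=0)=0$ for $w\ne0$.

Take a sample $Y$ of size $m>p$. Consider the hyperplanes $\{w:\pi_w(y)=0\}$, $y\in Y$, together with $\{u_p=0\}$ in the ball case. Almost surely, any $p+1$ of them meet only at $0$. They therefore cut $\mathcal W$ into pointed cones. Each ray of this subdivision lies on exactly $p$ hyperplanes, so it starts at most $2^pp!$ complete flags of faces $F_1\subset\dots\subset F_{p+1}$.

Choose a point in the relative interior of each face. By barycentric subdivision, each $w\ne0$ is a nonnegative combination of the points $w_1,\dots,w_{p+1}$ chosen along some flag. Then
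$$\bigcap_iC_{w_i}\subset C_w\subset\bigcup_iC_{w_i}.$$
All the $w_i$ lie in one closed cell, so the sets $\{\pi_{w_i}>0>\pi_{w_j}\}$ miss $Y$. On the event of Fact 5.1, this bracket has size $O(m^{-1}\log m)$. Choose $m$ of order $\varepsilon^{-1}\log(1/\varepsilon)$ to make the size at most $\varepsilon$. There are $O(m^p)$ rays, which proves (i).

For (ii), take $\varepsilon=\theta h$. Call a ray *light* if its cap has mass at most $2h$. If $P(C_w)\le h$, then $F_1$ is light, so it suffices to count light rays.

Let $\kappa$ be the expected number of light rays with $\pi_w(X_1)=\dots=\pi_w(X_p)=0$, and put $m_0=\lceil1/h\rceil$. The cap of such a ray misses $X_{p+1},\dots,X_{m_0}$ with probability at least $(1-2h)^{m_0}\ge e^{-3}$. In that event $X_1,\dots,X_p$ form a facet. Hence $\binom{m_0}p\kappa\le2e^3D(m_0)$. The expected number of such rays for $Y$ is thus $O((mh)^pD(m_0))$.

In the ball case there are also the rays determined by $u_p=0$ and $p-1$ points. The same argument bounds their number through the facets of the convex hull. These number at most $pD(m_0)$ in expectation, since each is a face of a Delaunay simplex.

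As $mh=O(\ell)$, Markov's inequality provides a suitable $Y$. □

**Lemma 4.2.** *Fix $\varepsilon,M>0$. Let $S_s$ denote the compensated integral, up to time $s$, with respect to a Poisson process of intensity $ds\otimes r\,dQ$, where $0\le r\le M$. Let $\|\psi\|\le M$. There is a $\theta\in(0,1/2]$ such that the following events are likely, uniformly in $r$ and $\psi$. Here $C,C'$ range over caps.*

*(i) $|S_t(\psi\mathbb 1_C)-S_t(\psi\mathbb 1_{C'})|\le\varepsilon\sigma$ whenever $Q(\{\psi\ne0\}\cap(C\triangle C'))\le\theta h$.*

*(ii) $\sup_{s\le\theta t}|S_s(\psi\mathbb 1_C)|\le\varepsilon\sigma$ whenever $P(C)\le h$.*

*(iii) $\sup_C|S_t(\psi\mathbb 1_C)|\le\varepsilon\sigma$, provided that $\psi$ vanishes outside a cap $B$ of mass $h$.*

**Proof.** It suffices to obtain a fixed multiple of $\varepsilon$. Use Lemma 4.1(i) with sizes $t^{-2}$ and $h^2$, and pick a cap in each bracket that holds one. A cap $C$ is held by a fine bracket $(A^-,A^+)$, with chosen cap $C_1$. In turn $C_1$ is held by a coarse bracket, with chosen cap $C_2$. For $s\le t$,
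$$|S_s(\psi\mathbb 1_C)-S_s(\psi\mathbb 1_{C_1})|\le M|S_s(\mathbb 1_{A^+\setminus A^-})|+2M^2/t.$$

Apply Fact 5.2 with $\lambda=b\log t/\sigma$ to the $O(t^{4p})$ functions $\pm\mathbb 1_{A^+\setminus A^-}$ and $\pm\psi(\mathbb 1_{C_1}-\mathbb 1_{C_2})$. Eventually $\sigma^2\ge c_0\log^2t$, so $\lambda$ is bounded. The quadratic term is $O(th^2\lambda^2)=O(h\log^2t)=o(1)$. For a large fixed $b$, all these integrals therefore stay below $\varepsilon\sigma$ up to time $t$, with probability at least $1-1/t$. We may thus replace each $C$ by $C_2$.

In (i) and (ii) there remain $O(h^{-8p})$ functions, each of whose integrals has variance $O(\theta th)$. Fact 5.2 with the bounded value $\lambda=b\ell/\sigma$ bounds the failure probability by $O(h^{-8p+b\varepsilon-c_b\theta})$, where $c_b$ does not depend on $\theta$. Choose $b$ large, then $\theta$ small.

For (iii), apply Lemma 4.1(i) to $P(\cdot\mid B)$ with size $\theta$. By (i), only a bounded number of caps need be considered. For each, Fact 5.2 with $\lambda=b\ell/\sigma$ gives the bound $2\exp\{-b\varepsilon\ell+O(b^2\ell)\}$. Now choose $b$ small. □

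## *4.2. Proof of Theorem 2.1*

If $\delta_\eta(h)=0$, then $\mathbb P_u=\mathbb P_0$ for all $u$. We therefore assume $\delta_\eta(h)>0$. Write $B_u=B(u,h)$ and, with $c_p$ as in Fact 5.1, set
$$m=\lceil h^{-1-\eta}\rceil,\qquad k=\lceil5h^{-\eta}\rceil,\qquad\varepsilon_0=c_p\,m^{-1}\log m .$$

A sample of size $m$ has at most $m^p$ facets. The exceptional event in Fact 5.1 thus contributes at most $1/m$ to $D(m)$. For small $h$, we can therefore fix a non-random set $Y$ of $m$ points such that

(Y.1) each set of the class $\mathcal A$ of Fact 5.1 that misses $Y$ has mass at most $\varepsilon_0$;

(Y.2) each cap of mass at most $2h$ contains at most $k$ points of $Y$;

(Y.3) $Y$ has at least $D(m)/2$ facets.

We may assume $m>(p+1)k$. Put $N(u)=Y\cap B_u$. The next lemma is the topological step.

**Lemma 4.3.** *Let $(\Theta_y)_{y\in Y}$ be closed sets covering $\Theta$, such that $y\in N(u)$ whenever $u\in\Theta_y$. Let $\mathcal E$ be the family of nonempty $E\subset Y$ with $\sharp E\le p$ and $\bigcap_{y\in E}\Theta_y\ne\emptyset$. Then $Y$ has at most $(2^pk)^p\,\sharp\mathcal E$ facets.*

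**Proof.** For $E\in\mathcal E$, choose $u_E\in\bigcap_{y\in E}\Theta_y$, in $\partial\Theta$ whenever possible. Triangulate $\Theta$ with $\partial\Theta$ as a subcomplex. Label each vertex $v$ by some $y$ with $v\in\Theta_y$, and let $E(F)$ be the set of labels of a simplex $F$. By Fact 5.3(i) and continuity, a fine enough triangulation has the following properties:

- $E(F)\in\mathcal E$ for every $F$;
- $u_{E(F)}\in\partial\Theta$ if $F\subset\partial\Theta$;
- $|U_u(y)-U_v(y)|\le h$ for all $y\in Y$, whenever $u$ and $v$ lie in one simplex.

Define $\Phi:\Theta\to\mathbb R^p$ by sending the barycenter of $F$ to $u_{E(F)}$ and extending affinely on the barycentric subdivision. For each $u$, the vector $\Phi(u)$ is a convex combination of vectors $u_i=u_{E(F_i)}$. Here $F_1\subset\dots\subset F_j$, $j\le p$ and $u\in F_j$.

Pick $y\in E(F_1)$. Then $y\in N(u_i)$ for every $i$. If $y'\in Y$ lies in no $N(u_i)$, then $f_{u_i}(y')>f_{u_i}(y)$ for all $i$. By linearity,
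$$f_{\Phi(u)}(y')>f_{\Phi(u)}(y)\qquad\text{for all }y'\in Y\setminus\textstyle\bigcup_iN(u_i).\tag{4.1}$$

We also have $y\in B(u,2h)$. Since $m>(p+1)k$, some $y'$ in (4.1) lies outside $B(u,2h)$, and so satisfies $f_u(y')>f_u(y)$ as well. Both $u$ and $\Phi(u)$ then have a positive inner product with $\phi(y')-\phi(y)$. The segment from $u$ to $\Phi(u)$ therefore avoids $0$.

Normalizing these segments gives a homotopy from the identity to $\Phi/|\Phi|$, through maps of $\Theta$ to itself that send $\partial\Theta$ into $\partial\Theta$. By Fact 5.3(ii), $\Phi/|\Phi|$ is onto.

Each facet is thus the set of minimizers of some $f_{\Phi(u)}$. By (4.1), it is contained in $\bigcup_{\emptyset\ne E'\subset E}N(u_{E'})$, where $E=E(F_j)$. This set depends only on $E$ and has at most $2^pk$ points. □

Define the measures
$$e_u(A):=t\int_AH(r_u)\,dQ .$$
The measure $e_u$ is carried by $B_u$, has total mass at most $\bar e:=\delta_\eta(h)\ell$, and is continuous in $u$ for the total variation norm. Since $H(r)\le(r-1)^2$, condition (R.2) gives $e_u(A)\le M^2\ell P(A)/h$. Eventually, therefore,
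$$P(A)\le2\varepsilon_0\ \Longrightarrow\ e_u(A)\le\gamma:=2M^2\ell\varepsilon_0/h\le1,\tag{4.2}$$
and $\gamma=O(\ell^2h^\eta)$. Introduce the continuous kernel
$$\Gamma(u,v):=\chi(u,v)\exp\{e_u(B_v)\},\qquad\chi(u,v):=\min\Big\{1,\Big(\frac{P(B_u\cap B_v)}{\varepsilon_0}-1\Big)_+\Big\}.$$

**Lemma 4.4.** *Eventually, every finitely supported probability $\nu$ on $\Theta$ satisfies*
$$\min_{u\in\Theta}\int\Gamma(u,v)\,d\nu(v)\le h^\eta .$$

**Proof.** Suppose that the integral exceeds $h^\eta$ for all $u$. We bound the number of facets of $Y$ in three steps and contradict (Y.3).

*Step 1: every cap $B_u$ has a core.* Let $\mathcal I$ be the family of nonempty sets of the form $Y\cap B_u\cap B_v$. For each $I\in\mathcal I$, fix one set $R_I$ of the form $B_u\cap B_v$ with $Y\cap R_I=I$. By Fact 5.1, intersections of two caps have at most $q:=(pk+1)^{2p+2}$ traces on a set of at most $pk$ points. In particular, each $N(u)$ contains at most $q$ members of $\mathcal I$.

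For $T\subset Y$ and $u\in\Theta$, set
$$w(T):=\nu\{v:T\subset N(v)\},\qquad\Xi(u):=\int\exp\{e_u(B_v)\}\,d\nu(v)\ge1 .$$
If $\chi(u,v)<1$, then $e_u(B_v)\le1$ by (4.2). Our supposition then gives
$$\Xi(u)\le e+\int\Gamma(u,v)\,d\nu(v)\le4h^{-\eta}\int\Gamma(u,v)\,d\nu(v).$$

If $\chi(u,v)>0$, then $I=N(u)\cap N(v)$ is nonempty by (Y.1). Moreover $(B_u\cap B_v)\setminus R_I$ misses $Y$, so $e_u(B_v)\le e_u(R_I)+1$. Hence
$$\int\Gamma(u,v)\,d\nu(v)\le e\sum_{I\in\mathcal I,\ I\subset N(u)}w(I)\exp\{e_u(R_I)\}.$$

Put $\Lambda=4eqh^{-\eta}$. Call $I\in\mathcal I$ a *core at $u$* if
$$I\subset N(u)\qquad\text{and}\qquad w(I)\exp\{e_u(R_I)\}\ge\Xi(u)/\Lambda.\tag{4.3}$$
The last sum has at most $q$ terms, so there is a core at every $u$. For fixed $I$, the set of $u$ satisfying (4.3) is closed.

*Step 2: few tuples of cores occur together.* Let $I_1,\dots,I_p$ be cores at a common point $u$, with repetitions allowed. Put
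$$R_{<i}=\bigcup_{j<i}R_{I_j},\qquad T_i=I_i\cap\bigcup_{j<i}I_j,\qquad b_i=\big\lceil e_u(R_{I_i}\setminus R_{<i})\big\rceil .$$
The sets $R_{I_i}\setminus R_{<i}$ are disjoint, so $\sum_ib_i\le\bar e+p$.

If $T_i\subset N(v)$, then $(R_{I_i}\cap R_{<i})\setminus B_v$ is a member of $\mathcal A$ that misses $Y$. By (Y.1) and (4.2), it follows that
$$\Xi(u)\ge w(T_i)\exp\{e_u(R_{I_i}\cap R_{<i})-1\}.$$
Combining this with (4.3), we obtain an inequality in which $u$ no longer appears:
$$w(I_i)\ge w(T_i)\,e^{-b_i-1}/\Lambda.\tag{4.4}$$
Also $w(T_i)\ge w(I_i)>0$, by (4.3).

Each $N(v)$ contains at most $q$ members of $\mathcal I$, so for every $T$,
$$\sum_{I\in\mathcal I,\ I\supset T}w(I)\le q\,w(T).$$
Given $T_i$ and $b_i$, inequality (4.4) thus leaves at most $q\Lambda e^{b_i+1}$ choices for $I_i$. Given $I_1,\dots,I_{i-1}$, there are at most $q$ choices for $T_i$, which is the trace of $R_{I_i}$ on their union. Finally, there are at most $(\bar e+2)^p$ sequences $(b_i)$.

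As $u$ ranges over $\Theta$, the total number of tuples $(I_1,\dots,I_p)$ is therefore at most
$$(\bar e+2)^p\,(q^2\Lambda)^p\exp\{\bar e+2p\}.\tag{4.5}$$

*Step 3: conclusion.* Let $\Theta_y$ be the set of $u$ at which some core contains $y$. By Step 1, these sets satisfy the assumptions of Lemma 4.3. Each $E\in\mathcal E$ lies in the union of a tuple counted in (4.5), and each such union has at most $pk$ points. So $\sharp\mathcal E$ is at most $(pk)^p$ times (4.5). By (Y.3) and Lemma 4.3,
$$D(m)=O\big(\ell^pk^{2p}q^{3p}h^{-p\eta}\exp\{\bar e\}\big)=O\big(\ell^ph^{-(6p^2+9p)\eta}\exp\{\bar e\}\big).$$
The definition of $\delta_\eta$ gives $\exp\{\bar e\}\le h^{11p^2\eta}D(m)$. Since $11p^2>6p^2+9p$ for $p\ge2$, this is a contradiction for small $h$. □

We now complete the proof of Theorem 2.1. Choose a finite set $\Theta_0\subset\Theta^\circ$ such that each function $\Gamma(u,\cdot)$, $u\in\Theta$, is uniformly within $h^\eta$ of some $\Gamma(u',\cdot)$, $u'\in\Theta_0$. By Fact 5.4 and Lemma 4.4, there is a probability $\nu$ on $\Theta_0$ with
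$$\iint\Gamma\,d\nu\,d\nu\le2h^\eta.\tag{4.6}$$

For a point configuration $\Pi$, set
$$L_u(A):=\exp\Big\{-t\int_A(r_u-1)\,dQ\Big\}\prod_{z\in\Pi\cap A}r_u(z).$$
Then $L_u:=L_u(\mathbb R^d)=d\mathbb P_u/d\mathbb P_0$. Consider the events
$$\Omega_u:=\big\{L_u(B_v)\le h^{-\eta/2}\exp\{e_u(B_v)\}\text{ for all }v\in\Theta_0\big\}.$$
Under $\mathbb P_u$, the difference $\log L_u(B_v)-e_u(B_v)$ is the compensated integral of $\log r_u$ over $B_v$. Apply Lemma 4.2(iii) with $\psi=\sqrt{th/\ell}\,\mathbb 1_{\{r_u>0\}}\log r_u$ and $\varepsilon=\eta/3$. This gives $\beta:=\sup_u\mathbb P_u(\Omega_u^c)\le h^{c'}$ for some $c'>0$.

Let $L=\int L_u\,d\nu$ and $\widetilde L=\int L_u\mathbb 1_{\Omega_u}\,d\nu$, so that $\mathbb E_0\widetilde L\ge1-\beta$. If $\chi(u,v)<1$, then by (R.2),
$$\mathbb E_0(L_uL_v)=\exp\Big\{t\int(r_u-1)(r_v-1)\,dQ\Big\}\le e^\gamma .$$
If $\chi(u,v)=1$, note that $L_u(B_v^c)$ and $L_v=L_v(B_v)$ are independent with mean one. Hence
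$$\mathbb E_0(L_u\mathbb 1_{\Omega_u}L_v)\le h^{-\eta/2}\,\Gamma(u,v).$$
By (4.6), $\mathbb E_0\widetilde L^2\le e^\gamma+2h^{\eta/2}\le1+3h^{\eta/2}$. Therefore
$$\mathbb E_0|L-1|\le\mathbb E_0(L-\widetilde L)+\big\{\mathbb E_0(\widetilde L-1)^2\big\}^{1/2}\le\beta+(3h^{\eta/2}+2\beta)^{1/2},$$
which proves the theorem. □

## *4.3. Proof of Theorem 2.2*

In this subsection, "eventually" also requires $th/\log t$ to be large. Let $S_t$ be the compensated integral with respect to $\Pi_t$, and put $\widetilde G_u(s)=S_t(\xi\mathbb 1_{B(u,hs)})/\sigma$. Errors $O(\varepsilon)$ are harmless, since $\varepsilon$ is arbitrary.

*Step 1: it is likely that every $\widetilde G_u$ is within $O(\varepsilon)$ of $\sqrt{\delta(h)}\,\mathbb S$.*

Let $g_u$ be the piecewise linear interpolation of $\widetilde G_u-\widetilde G_u(0)$ at the points $i/N$, $0\le i\le N$. By Lemma 4.2(i), for a large fixed $N$ it is likely that $\|\widetilde G_u-g_u\|\le2\varepsilon$ for all $u$. For a unit vector $a\in\mathbb R^N$, put
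$$\psi_{u,a}=\xi\sqrt N\sum_{i=1}^Na_i\mathbb 1_{B(u,hi/N)\setminus B(u,h(i-1)/N)} .$$
Then $\int\psi_{u,a}^2\,dQ=h$ and $J(g_u)^{1/2}=\sup_aS_t(\psi_{u,a})/\sigma$.

Let $\theta$ correspond to $\varepsilon/N$ in Lemma 4.2. Classify the points $u$ first by a bracket $(A^-,A^+)$ from Lemma 4.1(ii) holding $B(u,h)$. Classify them further by brackets of size $\theta/2$ for $P(\cdot\mid A^+)$ holding the caps $B(u,hi/N)$, $0\le i\le N$. By Lemma 4.1, there are $O(\ell^pD(1/h))$ classes.

Within a class, corresponding caps differ by mass at most $\theta h$. So it is likely that $J(g_u)^{1/2}$ varies by at most $2\varepsilon$ on every class.

Take one $u$ in each class, and let $a$ range over a finite $\varepsilon$-net of the unit sphere. Apply Fact 5.2 with $x=(\sqrt{\delta(h)}+\varepsilon)\sigma$ and $\lambda=x/(th)\to0$. The probability that some $S_t(\psi_{u,a})$ exceeds $x$ is at most
$$O\big(\ell^pD(1/h)\big)\exp\big\{-(1-o(1))(\sqrt{\delta(h)}+\varepsilon)^2\ell\big\}\le h^{\varepsilon^2/2}.$$
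It is thus likely that $J(g_u)^{1/2}\le\sqrt{\delta(h)}+O(\varepsilon)$ for all $u$. As $\|g\|\le J(g)^{1/2}$, Step 1 follows.

*Step 2: it is likely that every $g\in\sqrt{\delta_\eta(h)}\,\mathbb S$ is within $2\varepsilon$ of some $\widetilde G_u$, $u\in\Theta^\circ$.*

The set $\sqrt{p+1}\,\mathbb S$ is compact and $J$ is lower semicontinuous. So there are an $\alpha>0$ and a finite set of $C^1$ functions with the following property. Each $g\in\sqrt{p+1}\,\mathbb S$ is within $\varepsilon$ of one of them, $g_0$, for which either $g_0=0$ or $J(g_0)\le J(g)-\alpha$.

It suffices to approximate one such $g_0$, with $g_0=0$ or $J(g_0)\le\delta_\eta(h)-\alpha$. Set
$$r_u=1+\sqrt{2\ell/(th)}\ \xi\,\dot g_0(U_u/h)\,\mathbb 1_{B(u,h)} .$$
Conditions (R.1-2) hold eventually. So does (R.3), since $t\int H(r_u)\,dQ=(1+o(1))J(g_0)\ell$ uniformly in $u$.

Under $\mathbb P_u$, the function $\widetilde G_u$ has mean $g_0$. By Lemma 4.2(iii), the event $\|\widetilde G_u-g_0\|\le\varepsilon$ is likely under $\mathbb P_u$. Let $\nu$ be given by Theorem 2.1. The union of these events over the support of $\nu$ is likely under $\int\mathbb P_u\,d\nu$, and hence under $\mathbb P_0$.

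*Step 3: blocking.* Set $t_j=e^{\sqrt j}$. The law of the iterated logarithm gives $\tau_n-n=O(\sqrt{n\log\log n})$. Almost surely, for large $j$, it follows that
$$t_j\le n<t_{j+1}\ \Longrightarrow\ t_{j-1}\le\tau_n\le t_{j+2}.\tag{4.7}$$

Take $t=t_{j-1}$. Consider the integer powers of $1+1/j$ that lie in $[h_n'/2,2h_n'']$ for some $n\in[t_j,t_{j+1})$. This grid has $O(j^{3/2})$ points. By (H.1-2), $th/\log t\to\infty$ and $\ell/\log j\to\infty$ uniformly on it.

By the Borel–Cantelli lemma, almost surely for large $j$, the events of Steps 1 and 2 hold at every grid point. So does the event of Lemma 4.2(ii), for $\psi=\xi$ and the process restarted at time $t$.

Let $t_j\le n<t_{j+1}$. We have $\tau_n-t=o(t)$ and $|\tau_n-n|h=o(\sigma)$. At grid points, therefore, $G_n(h,u;\cdot)$ is within $O(\varepsilon)$ of $\widetilde G_u$, uniformly in $u$.

A general $h\in[h_n',h_n'']$ lies between consecutive grid points $h_-\le h\le h_+$. For $\tilde h\in[h_-,h_+]$,
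$$G_n(\tilde h,u;s)=(1+o(1))\,G_n(h_+,u;s\tilde h/h_+).$$
By Step 1 at $h_+$ and the equicontinuity of $\mathbb S$, the functions $G_n$ at $h_-$, $h$ and $h_+$ differ by $O(\varepsilon)$. Finally, (2.1) gives
$$\delta(h_-)\le\delta(h)+o(1),\qquad\delta_\eta(h)\le\delta_\eta(h_+)+o(1).$$
Step 1 at $h_-$ and Step 2 at $h_+$ now yield (2.2).

*Step 4: inversion.* Let $F_{n,u}$ be the empirical distribution function of $U_u(X_1),\dots,U_u(X_n)$, and put $b=\sqrt{h\ell/n}=o(h)$. Apply the first inclusion in (2.2) with $\xi\equiv1$ and bandwidth $2h$. Uniformly in $u$ and $h$, the function $F_{n,u}(v)-v$ is $O(b)$ on $[0,2h]$ and $o(b)$ at $0$. Its oscillation over subintervals of length $o(h)$ is $o(b)$.

The value $V=V_{n,u}(hs)$ satisfies $F_{n,u}(V-)\le hs\le F_{n,u}(V)$. This gives first $V-hs=O(b)$, and then
$$V_{n,u}(hs)-hs=-\big(F_{n,u}(hs)-hs\big)+o(b)=o(h),\tag{4.8}$$
uniformly in $u$, $h$ and $s$. As $\mathbb S=-\mathbb S$, the assertion about $\mathcal Z_n(h)$ follows. □

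## *4.4. Proof of Theorems 1.1 and 1.3*

By (1.1), it suffices to prove (1.4) in both cases. If $P$ has an exponent, let $\varepsilon,\eta\to0$ in Theorem 2.2.

In general, set $\omega(x)=-\log\{D(m)/\binom mp\}$ with $m=\lceil e^x\rceil$. For $x$ at least some $x_0$, this function is non-decreasing and satisfies $0\le\omega(x)\le2px$. Also $\delta(e^{-x})=p-\omega(x)/x+O(1/x)$. With $\omega_\eta(x):=\{\omega((1+\eta)x)-\omega(x)\}/x\ge0$, we obtain
$$\delta(h)-\delta_\eta(h)\le\omega_\eta(\ell)+11p^2\eta+O(1/\ell).\tag{4.9}$$
A change of variable gives
$$\int_{x_0}^T\omega_\eta(x)\,dx\le\int_T^{(1+\eta)T}\frac{\omega(x)}x\,dx\le2p\eta T .$$

Let $\mathcal H_j$ be the set of $h\le e^{-x_0}$ such that $\omega_{4^{-i}}(\ell)\le2^{-i}$ for all $i\ge j$. By Markov's inequality, its complement has upper logarithmic density at most $4p2^{-j}$. By (4.9) and Theorem 2.2, the supremum $\Delta_{n,j}$ in (1.4), taken with $\mathcal H_j$, tends to zero almost surely.

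Choose $n_j\uparrow\infty$ with $\mathbb P(\sup_{n\ge n_j}\Delta_{n,j}>1/j)\le2^{-j}$, and put
$$\mathcal H=\bigcup_j\big(\mathcal H_j\cap(0,1/n_j]\big).$$
This set has logarithmic density one. For large $n$ we have $h_n'\ge1/n$, so the supremum in (1.4) is at most $\max\{\Delta_{n,j}:n_j\le n\}$. This tends to zero almost surely, by the Borel–Cantelli lemma. □

## *4.5. Proof of Theorem 1.2*

In both cases, Theorem 2.2 gives
$$\sqrt{\delta_\eta(h_n)}-o(1)\le\Upsilon_n\le\sqrt{\delta(h_n)}+o(1).$$
If $(1+\eta)a<1$, the sequences $\lceil1/h_n\rceil$ and $\lceil h_n^{-1-\eta}\rceil$ take all large integer values. So $\delta(h_n)$ and $\delta(h_n^{1+\eta})$ have the same upper and lower limits as $\delta(h)$. Letting $\eta\to0$ proves (1.3), including its half-space version. The claim for $d\le2$ follows from (1.1).

It remains to construct the density. We start from the classical moment curve $z(s)=(s,\dots,s^d)$. Let $x$ and $R$ be the circumcenter and circumradius of $z(s_0),\dots,z(s_d)$, where $1\le s_0<\dots<s_d\le2$. The Lagrange interpolation formula gives
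$$|z(s)-x|^2-R^2=c\prod_{i=0}^d(s-s_i),\tag{4.10}$$
where $c$ is a divided difference of order $d+1$ of $s^2+\dots+s^{2d}$. For $s\in[1,3]$, it lies between two positive constants. Hence $x$ and $R$ are bounded, and the circumscribed balls stay at a positive distance from $z(3)$. They all lie in a compact subset of an open annulus $A$ centered at $z(3)$. We take this point as the origin.

Put $d'=\lceil d/2\rceil$. Among $N$ points on $z([1,2])$, choose $d'$ disjoint pairs of consecutive points. If $d$ is even, choose them to avoid the first point, and add that point. By (4.10), the chosen points form a Delaunay simplex. For $N\ge N_0$, this gives at least $c_1N^{d'}$ Delaunay simplices with circumscribed balls in $A$. These properties survive small perturbations of the points.

Convolve the law of $z(s)$, with $s$ uniform on $[1,2]$, with a sufficiently narrow smooth bump. We obtain a law $P_j$ with a $C^\infty$ density, compactly supported in $A$, with the following property. For each $N\in[N_0,e^{j+1}]$, a sample of size $N$ has at least $c_1N^{d'}$ such simplices with probability at least $1/2$.

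Dilate $P_j$ by factors $\lambda_j\uparrow\infty$, so large that the annuli $\lambda_jA$ are disjoint and the densities are at most $1$. Let $P$ be the mixture of these laws with weights $6/(\pi j)^2$. Its density is bounded and $C^\infty$.

For $e^j\le m\le e^{j+1}$, with probability tending to one, at least $m/(2j^2)$ observations come from the $j$-th component. The others lie outside $\lambda_jA$. Hence $D(m)\ge c_2(m/\log^2m)^{d'}$, and (1.1) shows that the exponent is $d'$. □

## *4.6. Proof of Theorem 3.1*

For $b>a\ge0$, put $\Psi_a(b)=b-a-a\log(b/a)$, with $\Psi_0(b)=b$. Let $\mu(a)>a$ solve $\Psi_a(\mu)=\delta$. The function $\mu$ is continuous on $[0,\infty)$, and $\mu(a)-a\ge\delta$. Fix $a\ge0$ and set $k_n=\lfloor a\log n\rfloor+1$. We first show that, almost surely,
$$nM_n(k_n)/\log n\to\mu(a).\tag{4.11}$$
Let $t_j\le n<t_{j+1}$, as in (4.7).

*Lower bound.* Fix $b\in(a,\mu(a))$. If $a>0$, choose $a'\in(0,a)$ with $\Psi_{a'}(b)<\delta$. If $a=0$, put $a'=0$. Take $t=t_{j+2}$ and $h=b\log t/t$. Let $r_u=a'/b$ on $B(u,h)$, and $r_u=1$ elsewhere.

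Then $t\int H(r_u)\,dQ=\Psi_{a'}(b)\log t$ and $\ell\sim\log t$. So (R.1-2-3) hold for a small fixed $\eta$ and all large $j$. Under $\mathbb P_u$, the number of points in $B(u,h)$ is Poisson with mean $a'\log t$, and is likely to be at most $a\log t_j$.

Apply Theorem 2.1 and the Borel–Cantelli lemma. Almost surely for large $j$, some $B(u,h)$ with $u\in\Theta^\circ$ contains fewer than $k_n$ points of $\Pi_t$. By (4.7), $M_n(k_n)\ge h$.

*Upper bound.* Fix $b>\mu(a)$. Choose $\theta>0$ with $(1-\theta)b>a+\theta$ and $\delta':=\Psi_{a+\theta}((1-\theta)b)>\delta$. Take $t=t_{j-1}$ and $h=b\log t/t$.

By Lemma 4.1(ii), every cap of mass $h$ contains one of $t^{\delta+o(1)}$ fixed sets of mass at least $(1-\theta)h$. By Chernoff's bound, each of these contains at most $(a+\theta)\log t$ points of $\Pi_t$ with probability at most $t^{-\delta'}$. The Borel–Cantelli lemma and (4.7) give $M_n(k_n)\le h$ for large $n$. This proves (4.11).

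*Uniformity in $k$.* The spacing $M_n(k)$ is monotone in $k$, and
$$\mu_n(k)=\log(n/k)\ \mu\big(k/\log(n/k)\big).$$
Hence (4.11), used for rational $a$, gives (3.1) on the range $k\le A\log n$, for each fixed $A$. A diagonal choice, as in Section 4.4, extends this to $k\le A_n\log n$ for some non-random $A_n\to\infty$ with $A_n\le\log n$.

On the remaining range, $\mu_n(k)-k\sim\sqrt{2\delta k\log(n/k)}$ uniformly. There (3.1) follows from (1.4) with $\mathcal H=(0,1)$, applied to the intervals $[A_nn^{-1}\log n,\ h_n''\vee n^{-1/2}]$. □

## *4.7. Proof of Theorem 3.2*

Put $h=k/n$. We have $\widehat f_{n,k}(x)/\bar f_{n,k}(x)=h/V_{n,x}(h)$, so (3.2) follows from (1.4) and (4.8).

For (3.3), we first control ties. Almost surely, for all $u$, at most $p$ observations share a value of $f_u$. Also each $\phi(X_i)$ lies in the support of its law, and hence in no open slab of mass zero. Observations with a common value of $U_u$ thus take at most two values of $f_u$, so there are at most $2p$ of them.

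Let $\xi_{(j)}(x)$ be the mark of the $j$-th nearest neighbor of $x$. Uniformly in $x$, $s$ and $k$,
$$T_x(s):=\frac1{\sqrt{2k\ell}}\sum_{j\le\lceil ks\rceil}\xi_{(j)}(x)=\frac1{\sqrt{2k\ell}}\sum_{i=1}^n\xi_i\mathbb 1_{\{U_x(X_i)\le V_{n,x}(hs)\}}+o(1).$$
By (4.8), and the first inclusion in (2.2) at bandwidth $2h$, this equals $G_n(h,x;s)+o(1)$. Theorem 2.2 then shows that $\{T_x:x\in\mathbb R^d\}$ converges to $\sqrt\delta\,\mathbb S$ in Hausdorff distance, uniformly in $k$.

The normalized error in (3.3) is
$$\sum_{j=1}^kK(j/k)\big\{T_x(j/k)-T_x((j-1)/k)\big\}.$$
By summation by parts, this functional of $T_x$ is Lipschitz for the sup-norm, uniformly in $k$. On $\sqrt\delta\,\mathbb S$ it converges uniformly to $g\mapsto\int_0^1K\dot g$. The supremum of $\pm\int_0^1K\dot g$ over that set is $\{\delta\int_0^1K^2\}^{1/2}$. □

# 5. Appendix

## *5.1. Useful facts*

The sets $\{\langle u,\phi\rangle\le a\}$, $(u,a)\in\mathbb R^{p+1}$, form a class of VC dimension at most $p+1$. Let $\mathcal A$ be the class of Boolean combinations of at most $2p+1$ of them. The first fact combines Sauer's lemma with the relative deviation inequalities of Vapnik and Červonenkis (see Boucheron, Bousquet and Lugosi (4), Section 5.1).

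**Fact 5.1.** *Caps have at most $(N+1)^{p+1}$ traces on a set of $N$ points. Moreover, there is a constant $c_p$ with the following property. Let $P_m$ be the empirical measure of $m\ge2$ iid points with any law $P$. With probability at least $1-m^{-p-1}$, every $A\in\mathcal A$ satisfies*
$$P(A)\le2P_m(A)+c_p\frac{\log m}m,\qquad P_m(A)\le2P(A)+c_p\frac{\log m}m .$$

The second fact is Doob's inequality for the exponential martingale of a Poisson process.

**Fact 5.2.** *With $S_s$ as in Lemma 4.2, for bounded $\psi$ and $\lambda,x>0$,*
$$\mathbb P\Big(\sup_{s\le t}S_s(\psi)\ge x\Big)\le\exp\Big\{-\lambda x+\frac{t\lambda^2}2e^{\lambda\|\psi\|}\int\psi^2r\,dQ\Big\}.$$

In the third fact, (i) is Lebesgue's lemma for closed sets. Part (ii) holds because the map acts as the identity on $H_{p-1}(\Theta,\partial\Theta)=\mathbb Z$, whereas a map that omits a point of $\Theta^\circ$ acts as zero.

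**Fact 5.3.** *(i) Given finitely many closed subsets of a compact metric space, there is a $\rho>0$ such that any of them which all meet one set of diameter less than $\rho$ have a common point.*

*(ii) A continuous map $\Theta\to\Theta$ is onto if it is homotopic to the identity through maps sending $\partial\Theta$ into $\partial\Theta$.*

The last fact is the existence of a symmetric equilibrium in a finite symmetric game (Nash (20)).

**Fact 5.4.** *For every finite nonempty set $\Theta_0$ and every real function $\Gamma$ on $\Theta_0\times\Theta_0$, there is a probability $\nu$ on $\Theta_0$ such that*
$$\iint\Gamma\,d\nu\,d\nu=\min_{u\in\Theta_0}\int\Gamma(u,v)\,d\nu(v).$$
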